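# The Relaxation Required by Conjugate Gradient Inner Iterations in the Inexact Relaxed Generalized Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact relaxed generalized Newton method of Yu, Zhang and Yuan for $Ax+B|x|=b$ solves linear systems with matrices $A+\omega I+BD(x)$ to a relative tolerance $\theta$. It has been implemented with the conjugate gradient (CG) method, although these matrices are generally not symmetric. We ask how large $\omega$ must be for CG to reach the tolerance at all. We assume exact arithmetic, a symmetric $A$ with $4I\preceq A\preceq4\kappa I$, and $\|B\|\le1$, and take the worst case over all dimensions and data. The required $\omega$ is then $\log(\kappa/\theta)$, up to absolute multiplicative and additive constants. For fixed $\kappa$ and $\theta\to0$ it is asymptotic to $(2/\pi)\log(1/\theta)$. Averaging the CG iterates removes the term $\log\kappa$.

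**Key words:** *generalized absolute value equations, relaxed generalized Newton method, conjugate gradients, nonsymmetric matrices, attainable accuracy*

**Mathematics Subject Classification:** *65F10, 65H10, 90C30*

## 1 Introduction

This paper concerns the generalized absolute value equations (GAVE) [14]
$$F(x):=Ax+B|x|-b=0,\tag{1.1}$$
with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Mangasarian's generalized Newton method [10] linearizes $|x|$ by $D(x)=\mathrm{diag}(\mathrm{sign}(x))$. Relaxed variants appear in [4, 9], and an inexact variant in [2]. Yu, Zhang and Yuan [16] combined the two ideas in the inexact relaxed generalized Newton (IRGN) method. With relaxation matrix $\omega I$, it moves from $x$ to any $x^+$ such that
$$\|Jx^+-\omega x-b\|\le\theta\|F(x)\|,\qquad J=A+\omega I+BD(x).\tag{1.2}$$

The theory in [16] assumes that $x^+$ is supplied. In two of the experiments there, it is computed by the CG method [7]. However, $J$ is usually not symmetric, even when $A$ and $B$ are. This difficulty does not arise for symmetric $A$ and $B=-I$. Relaxation makes $J$ relatively closer to symmetric, which suggests a question: *how much relaxation guarantees that CG ever satisfies (1.2)?*

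It is common knowledge that CG may fail without symmetry, and optimal short recurrences exist only for special matrices [5]. The usual response is to change the recurrence [12, 15]. For unchanged CG, stagnation under nonsymmetric preconditioning was observed in [3], and Powell [13] described a related jamming of the Fletcher–Reeves method in the plane. The closest quantitative results we know concern perturbed Lanczos recurrences [6, 11]. They need a perturbation that is small in terms of the number of steps, whereas here the perturbation is a fixed fraction of the smallest eigenvalue.

We prove two results on CG for $J=H+K$, where $H\succeq I$ is symmetric, $K$ is skew-symmetric and $\|K\|\le\varepsilon$.

- If $\varepsilon<1$, then at some step the $H$-norm of the error is at most $\frac{1+\varepsilon}{2\varepsilon}\exp(-\frac{1-\varepsilon}{2\varepsilon})$ times its initial value, whatever the dimension and the condition number (Theorem 3.3).
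- For every $\varepsilon\le1/4$ there is an example with $\|H\|=\mathrm e^{O(1/\varepsilon)}$ in which every later residual is larger than the initial one (Theorem 3.6).

Together with a sharp estimate for large $\omega$, these give the answer stated in the abstract (Theorem 3.7).

Section 2 describes the methods and their basic identities. Section 3 contains the analysis, Section 4 gives two examples, and Section 5 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and logarithms are natural.

## 2 The IRGN Method with CG Inner Iterations

We start CG at the current outer iterate, so that (1.2) is the usual relative residual test.

**Algorithm 2.1** (One IRGN step with CG). Given $x$ with $F(x)\ne0$, set $y_0=0$ and $r_0=p_0=-F(x)$. For $k=0,1,\dots$, compute
$$\alpha_k=\frac{\|r_k\|^2}{p_k^\top Jp_k},\quad y_{k+1}=y_k+\alpha_kp_k,\quad r_{k+1}=r_k-\alpha_kJp_k,\quad p_{k+1}=r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}p_k .$$
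Return $x^+=x+y_k$ as soon as $\|r_k\|\le\theta\|r_0\|$.

**Algorithm 2.2** (Averaged version). Run the same recurrence and form
$$\bar y_k=\sum_{j\le k}\|r_j\|^{-2}y_j\Big/\sum_{j\le k}\|r_j\|^{-2},\qquad \bar r_k=r_0-J\bar y_k .$$
Return $x+\bar y_k$ as soon as $\|\bar r_k\|\le\theta\|r_0\|$. If some $r_k=0$, return $x+y_k$.

This averaging is classical residual smoothing [7, 17] and needs no extra matrix–vector product. The residuals are unchanged when $J$ is multiplied by a positive scalar.

Write $J=H+K$ with $H$ symmetric positive definite and $K$ skew-symmetric. While the residuals are nonzero, put $q_{-1}=0$ and
$$\rho_k=\|r_k\|^2,\quad q_k=p_k/\rho_k,\quad M_k=\|q_k\|^2,\quad a_k=q_k^\top Jq_k,\quad \delta_k=M_k/a_k,\quad \sigma_k=\sum_{j<k}\delta_j,$$
$$e_k=J^{-1}r_k,\quad E_k=e_k^\top He_k,\quad c_k=q_k^\top e_k,\quad w_k=q_k^\top Ke_k,$$
$$T_k=\|q_{k-1}\|\|r_k\|,\quad \Psi_k=a_kr_k^\top r_{k+1}.$$
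The recurrence becomes
$$q_k=q_{k-1}+r_k/\rho_k,\qquad r_{k+1}=r_k-Jq_k/a_k,\qquad e_{k+1}=e_k-q_k/a_k.\tag{2.1}$$
For $K=0$, the next identities reduce to relations of Hestenes and Stiefel [7].

**Lemma 2.3.** *(a) We have $q_k^\top r_k=1$, $q_k^\top r_{k+1}=0$, $M_k=\sum_{j\le k}1/\rho_j$ and $\|\bar r_k\|=M_k^{-1/2}\le\|r_k\|$. For $k\ge1$,*
$$\rho_k/\rho_0=T_k^2\prod_{j=1}^{k-1}(1+T_j^{-2})^{-1}.\tag{2.2}$$

*(b) $\Psi_k=a_k\rho_{k+1}+r_{k+1}^\top Jq_k=2\sum_{j=1}^kq_{j-1}^\top Kr_j$.*

*(c) $E_{k+1}=E_k-(1-2w_k)/a_k$, and*
$$\sigma_k+c_k=\sum_{j\le k}E_j/\rho_j,\qquad M_kE_k-c_k=2\sum_{j<k}w_j\delta_j.\tag{2.3}$$

*Proof.* (a) The first three identities follow from (2.1) by induction. The others follow from $\bar r_k=q_k/M_k$ and $M_k/M_{k-1}=1+T_k^{-2}$.

(b) Substituting $r_k=r_{k+1}+Jq_k/a_k$ gives the first equality. Hence $\Psi_{k-1}=\rho_kq_k^\top Jq_{k-1}$. Also $\Psi_k=a_k\rho_k-r_k^\top Jq_k=\rho_kq_{k-1}^\top Jq_k$. Thus $\Psi_0=0$ and $\Psi_k-\Psi_{k-1}=2\rho_kq_{k-1}^\top Kq_k=2q_{k-1}^\top Kr_k$.

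(c) By (a), $E_{k+1}=e_k^\top r_{k+1}=E_k-e_k^\top Jq_k/a_k$, and $e_k^\top Jq_k=1-2w_k$. To obtain (2.3), start from $c_0=M_0E_0=E_0/\rho_0$ and sum the relations
$$c_{k+1}=c_k-\delta_k+\frac{E_{k+1}}{\rho_{k+1}},\qquad M_{k+1}E_{k+1}=M_kE_k-(1-2w_k)\delta_k+\frac{E_{k+1}}{\rho_{k+1}}.\qquad\square$$

## 3 Convergence Analysis

**Definition 3.1.** For $\kappa\ge1$, let $\mathcal C_\kappa$ consist of all pairs $(A,B)$, of any order, with $A$ symmetric, $4I\preceq A\preceq4\kappa I$ and $\|B\|\le1$. Given $0<\theta<1$, call $\omega\ge0$ *safe* for an algorithm if it stops for all $(A,B)\in\mathcal C_\kappa$, all $b$ and all $x$. Denote the infimum of the safe values by $\omega_*(\kappa,\theta)$ for Algorithm 2.1, and by $\bar\omega_*(\kappa,\theta)$ for Algorithm 2.2.

These pairs satisfy $3\|B\|<\lambda_{\min}(A)$. Hence (1.1) is uniquely solvable and the exact unrelaxed method converges globally [16, Theorem 2.2]. Any failure below is due to the inner solver.

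We begin with upper bounds.

**Lemma 3.2.** *Let $H\succeq I$, $\|K\|\le\varepsilon$ and $u_k=1+\varepsilon\sigma_k$. Then*
$$|w_k|\le\varepsilon(u_k-\tfrac12),\qquad |c_k|\le\sqrt{M_kE_k}\le u_k .$$

*Proof.* Since $\|e_k\|^2\le E_k$, we have $|c_k|\le\sqrt{M_kE_k}$. Put $\Phi_k=M_kE_k-c_k+\frac14$. Only the component of $e_k$ orthogonal to $q_k$ contributes to $w_k$, so
$$w_k^2\le\varepsilon^2(M_k\|e_k\|^2-c_k^2)\le\varepsilon^2\Phi_k .$$
By (2.3), $\Phi_0=\frac14$ and $\Phi_{k+1}\le(\sqrt{\Phi_k}+\varepsilon\delta_k)^2$. Hence $\sqrt{\Phi_k}\le u_k-\frac12$. Finally, $\Phi_k\ge(\sqrt{M_kE_k}-\frac12)^2$. □

**Theorem 3.3.** *Let $H\succeq I$ and $\|K\|\le\varepsilon$ with $0<\varepsilon<1$. Put $u_*=\frac{1+\varepsilon}{2\varepsilon}$ and $\varphi=u_*\mathrm e^{1-u_*}$. Either some CG residual vanishes, or there is an index $k$ with*
$$\sqrt{E_k}\le\varphi\sqrt{E_0},\qquad \|r_k\|\le(\|H\|^{1/2}+\varepsilon)\varphi\|r_0\|,\qquad \|\bar r_k\|\le\sqrt{\mathrm e}\,\varphi\|r_0\| .$$

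*Proof.* Suppose no residual vanishes. Since $\delta_j\ge1/\|H\|$, there is a first $k$ with $u_k\ge u_*$. For $j<k$, Lemma 3.2 gives $1-2w_j\ge2\varepsilon(u_*-u_j)>0$. Put $s_j=(1-2w_j)\delta_j/u_j^2$. As $(u_*-u)/u^2$ decreases on $[1,u_*]$,
$$\sum_{j<k}s_j\ge2\sum_{j<k}\frac{u_*-u_j}{u_j^2}(u_{j+1}-u_j)\ge2\int_1^{u_*}\frac{u_*-u}{u^2}\,du=-2\log\varphi .$$
By Lemmas 2.3(c) and 3.2, $E_{j+1}/E_j\le1-s_j\le\mathrm e^{-s_j}$. This proves the first bound. The second follows from $\|Je_k\|\le(\|H\|^{1/2}+\varepsilon)\sqrt{E_k}$ and $E_0\le\rho_0$.

For the third, put $\eta_j=M_jE_j/u_j^2\in[0,1]$. Then
$$s_j=\frac{M_j(E_j-E_{j+1})}{u_j^2}\le\eta_j-\eta_{j+1}\frac{M_j}{M_{j+1}}\le\eta_j-\eta_{j+1}+\log\frac{M_{j+1}}{M_j}.$$
Summing gives $-2\log\varphi\le1+\log(M_k/M_0)$. Now apply Lemma 2.3(a). □

For large $\omega$ the exponent can be improved.

**Lemma 3.4.** *Fix $\kappa\ge1$ and $\gamma>0$. As $\omega\to\infty$, uniformly over $(A,B)\in\mathcal C_\kappa$, $b$ and $x$, some CG residual satisfies*
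$$\|r_k\|\le\exp\Big(-\frac{\pi\omega}{2(1+\gamma)}+O(\log\omega)\Big)\|r_0\| .$$

*Proof.* We may assume that no residual vanishes. Multiply $J$ by $\varepsilon=1/(\omega+3)$. Then $H\succeq I$, $\|K\|\le\varepsilon$ and $\|J-I\|\le4\kappa\varepsilon$. Since $a_k\ge M_k$ and $r_{k+1}\perp q_k$, Lemma 2.3(b) gives
$$T_{k+1}(T_{k+1}-4\kappa\varepsilon)\le\Psi_k\le2\varepsilon\sum_{j=1}^kT_j.\tag{3.1}$$

Let $h=1/((1+\gamma)\varepsilon)$ and $k_0=\lceil4\kappa/\gamma\rceil$. We claim that $T_j\le(j+k_0)/h$ for all $j$. Assume this for $j\le k$ and put $t=(k+k_0+1)/h$. The right side of (3.1) is at most $\varepsilon(k+k_0)t$, while $t-4\kappa\varepsilon\ge\varepsilon(k+k_0)$. Hence $T_{k+1}\le t$.

Choose $k=\lceil h^2\rceil-k_0+1$. Then $T_k=O(h)$, and Euler's product for $\sinh$ gives
$$\prod_{j=1}^{k-1}(1+T_j^{-2})\ge\prod_{j=k_0+1}^{\lceil h^2\rceil}\Big(1+\frac{h^2}{j^2}\Big)\ge\frac{\sinh\pi h}{\mathrm e\,\pi h\,(1+h^2)^{k_0}} .$$
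Substitute this into (2.2). □

For the lower bounds, identify $\mathbb R^{2n}$ with $\mathbb C^n$. The real inner product becomes $\operatorname{Re}\langle u,v\rangle$, where $\langle u,v\rangle=u^*v$. Multiplication by $i$ is then a real skew-symmetric orthogonal map. The argument for (3.3) below is modelled on the Christoffel–Darboux proof of Carleman's criterion [1].

**Lemma 3.5.** *Let $J=H+i\varepsilon I$, with $H$ real symmetric positive definite and $\varepsilon>0$, and let $r_0\ne0$. Then no residual vanishes, and*
$$\langle q_{k-1},r_k\rangle=-i\varepsilon\sigma_k,\qquad \Psi_k=2\varepsilon^2\sum_{j\le k}\sigma_j.\tag{3.2}$$
*Moreover, $w_k=\varepsilon W_k$ with $W_k=\varepsilon\sum_{j\le k}\|e_j\|^2/\rho_j$, and $M_\infty=\lim_jM_j$ satisfies*
$$\log(M_\infty/M_k)\le1/(\varepsilon W_k).\tag{3.3}$$

*Proof.* By (2.1), $\operatorname{Im}\langle q_k,r_{k+1}\rangle=\operatorname{Im}\langle q_{k-1},r_k\rangle-\varepsilon\delta_k$. With Lemma 2.3 this gives (3.2), and hence $r_k\neq0$.

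Next, (2.1) and $\operatorname{Im}\langle r_j,e_j\rangle=-\varepsilon\|e_j\|^2$ give
$$W_j=-\operatorname{Im}\langle q_j,e_j\rangle=-\operatorname{Im}\langle q_j,e_{j+1}\rangle .$$
Thus $w_j=\varepsilon W_j$ and $W_jW_{j+1}\le\sqrt{M_jM_{j+1}}\,\|e_{j+1}\|^2$. Therefore
$$\frac1{W_j}-\frac1{W_{j+1}}\ge\varepsilon\frac{M_{j+1}-M_j}{\sqrt{M_jM_{j+1}}}\ge\varepsilon\log\frac{M_{j+1}}{M_j}.$$
Sum over $j\ge k$. □

**Theorem 3.6.** *There is an absolute constant $C_*$ with the following property. For every $0<\varepsilon\le1/4$, there are a real symmetric $H$ with $I\preceq H\preceq\mathrm e^{C_*/\varepsilon}I$ and a vector $r_0$ such that CG for $H+i\varepsilon I$ has $\|r_k\|>\|r_0\|$ for all $k\ge1$.*

The idea is to bound $\sum1/\rho_k$ independently of $\|H\|$, and then to show that $\rho_k$ varies so slowly that no single term can be large. The slow variation comes from an inequality in the spirit of Szegő-type sum rules [8].

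*Proof.* Here $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. Let $P\ge1/\varepsilon$ be an integer exceeding a large absolute constant, and put
$$m=P^{13},\qquad N=P^{15},\qquad s=P^{10}.$$
Define a tridiagonal $H$, indexed by $0,\dots,N$, by
$$f^\top Hf=\|f\|^2+(\sqrt m\,f_0+\sqrt2\,mf_1)^2+m^2\sum_{j=1}^N(f_j+f_{j+1})^2,\qquad f_{N+1}=0 .$$
Let $Q=\sum_{j\ge1}f_j^2$ and $\Delta=\sum_{j=1}^N(f_j-f_{j+1})^2$. The middle term is at most $(2m^2+m)(f_0^2+f_1^2)$, and the last sum equals $4Q-2f_1^2-\Delta$. Telescoping gives $mf_1^2\le2m\sqrt{Q\Delta}\le Q+m^2\Delta$. Hence
$$I\preceq H\preceq(4m^2+2)I .$$

Take $r_0=(1,0,\dots,0)^\top$ and write $t_k=\log M_k$. Note that $t_0=0$, that $\delta_k\le1$, and that $r_k$ and $q_k$ are supported on the indices $0,\dots,k$.

**Step 1: the growth of $M_k$.** Let $\phi$, with $\phi_0=1$, satisfy rows $0,\dots,N-1$ of $(H-i\varepsilon I)\phi=0$. For $k\le N$, (2.1) gives $\langle\phi,r_k\rangle=1$ and $\langle\phi,q_k\rangle=M_k$. Hence $M_k\le\sum_{j\le k}|\phi_j|^2$.

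Put $\zeta=1-i\varepsilon$ and $\phi_j=(-1)^j\psi_j/\sqrt{2m}$ for $j\ge1$. The equations give
$$\psi_1=1+\zeta/m,\qquad \psi_2-\psi_1=O(1/m),\qquad \psi_{j+1}-2\psi_j+\psi_{j-1}=\zeta\psi_j/m^2\quad(j\ge2).$$
Thus $|\psi_j|+m|\psi_j-\psi_{j-1}|$ is $O(1)$ at $j=2$ and grows by a factor of at most $1+4/m$ per step. It follows that $M_k\le1+C(k/m)\mathrm e^{8k/m}$, so $t_k\le Ck/m$ for $k\le N$.

Call $k$ *early* if $\sigma_k\le4P$. For early $k\le N$, (3.2) gives $\Psi_k\le8NP$. Expanding $\|r_k-r_{k+1}\|^2$ gives
$$a_k(\rho_k+\rho_{k+1})=\|Jq_k\|^2/a_k+2\Psi_k\le5m^2.\tag{3.4}$$
Consequently $\delta_j(t_j-t_{j-1})\ge1/(a_j\rho_j)\ge1/(5m^2)$ for $1\le j\le k$. By Cauchy–Schwarz, $k^2\le5m^2\sigma_{k+1}t_k$. Combined with $t_k\le Ck/m$, this yields
$$k\le Cm\sigma_{k+1},\qquad t_k\le C\sigma_{k+1}.\tag{3.5}$$
In particular $N=mP^2$ is not early, so every early index is less than $N$.

**Step 2: a bound on $M_\infty$.** Let $k$ be the first index with $\sigma_k\ge1/\varepsilon$. It is early, $\varepsilon\sigma_k\le5/4$, and $1+t_k\le C/\varepsilon$ by (3.5). For $j\le k$, (2.3) gives $M_jE_j\le\frac52W_k+\sqrt{M_j}\|e_j\|$. Also $\sum_{j\le k}1/(\rho_jM_j)\le1+t_k$. Lemma 3.2, (2.3) and Cauchy–Schwarz now give
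$$\frac1{2\varepsilon}\le\sigma_k-u_k\le\sum_{j\le k}\frac{M_jE_j}{\rho_jM_j}\le\frac52W_k(1+t_k)+\sqrt{\frac{(1+t_k)W_k}{\varepsilon}} .$$
Hence $W_k\ge1/C$, and (3.3) yields
$$M_\infty\le\mathrm e^{C/\varepsilon}.\tag{3.6}$$

**Step 3: resolvent identities.** Put $v_k=(-1)^kr_k/\|r_k\|$, $\beta_k=a_k\sqrt{\rho_k\rho_{k+1}}$ and $d_k=\rho_k(a_k+a_{k-1})$, with $a_{-1}=\beta_{-1}=0$. By (2.1),
$$Jv_k=\beta_{k-1}v_{k-1}+d_kv_k+\beta_kv_{k+1},\qquad \beta_k\operatorname{Re}\langle v_k,v_{k+1}\rangle=-\Psi_k.\tag{3.7}$$
For real $z>\|H\|$, put $R=(zI-H)^{-1}$ and
$$g_k=\langle v_k,Rv_k\rangle,\qquad G_k=\sum_{j\le k}g_j,\qquad X_k=\tfrac12+\beta_k\operatorname{Re}\langle v_k,Rv_{k+1}\rangle,$$
with $G_{-1}=0$ and $X_{-1}=\frac12$. Applying $R$ to (3.7) gives
$$R(\beta_kv_{k+1}+\beta_{k-1}v_{k-1})=(z-d_k+i\varepsilon)Rv_k-v_k .$$
Pair this with $v_k$. The imaginary parts give $\beta_k\operatorname{Im}\langle v_k,Rv_{k+1}\rangle=\varepsilon G_k$, and the real parts give
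$$(z-d_k)g_k=X_k+X_{k-1}.\tag{3.8}$$
Pair it instead with $\beta_kv_{k+1}-\beta_{k-1}v_{k-1}$, take real parts and use (3.2):
$$\beta_k^2g_{k+1}-\beta_{k-1}^2g_{k-1}=(z-d_k)(X_k-X_{k-1})+\varepsilon^2(G_k+G_{k-1})+2\varepsilon^2\sigma_k .$$
Multiplying by $g_k$ and summing, we obtain
$$\beta_k^2g_kg_{k+1}=X_k^2-\tfrac14+\Gamma_k,\qquad \Gamma_k:=\varepsilon^2G_k^2+2\varepsilon^2\sum_{j\le k}\sigma_jg_j.\tag{3.9}$$
The left side is at least $(X_k-\frac12)^2$ by Cauchy–Schwarz, so $X_k\ge\frac12-\Gamma_k$.

From now on all quantities are evaluated at $z=4m^2+2+s$, where $\|R\|\le1/s$.

**Step 4: a product inequality.** Suppose that $k\ge2$ is early and $\Gamma_k\le1/8$. Then $\Gamma_j\le1/8$ and $X_j\ge3/8$ for $j\le k$. For $1\le j\le k$, the four positive numbers
$$a_j\rho_j,\qquad X_j/g_j,\qquad a_{j-1}\rho_j,\qquad X_{j-1}/g_j\tag{3.10}$$
have sum $z$, by (3.8). Write their product as $(z/4)^4\Theta_j$, and the product of the last two as $(z/4)^2Y_j$. Then $\Theta_j\le1$ and $Y_j\le4$. For $j<k$, the definition of $\beta_j$ and (3.9) give
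$$\beta_j^4\le(a_j\rho_j)(a_j\rho_{j+1})\frac{X_j}{g_j}\frac{X_j}{g_{j+1}}\exp\Big(-\frac1{8X_j^2}\Big).\tag{3.11}$$

At the start, $a_0=m+1$, $\beta_0^2=2m^3+\varepsilon^2$ and $d_1=\langle v_1,Hv_1\rangle+\Psi_1=3m^2+O(1)$. Hence
$$a_1\rho_1=d_1-\beta_0^2/a_0=m^2+O(m),\qquad X_1/g_1\le z-d_1=m^2+O(s).$$
By (3.7), entry $k$ of the unit vector $v_k$ equals $\prod_{j<k}H_{j+1,j}/\beta_j$. Therefore
$$\prod_{j=1}^{k-1}\beta_j\ge m^{2(k-1)}\sqrt{2m^3}/\beta_0 .$$
Multiply (3.11) over $1\le j<k$ and insert these estimates. Since $Ns/m^2=1/P$, we have $(4m^2/z)^{4k}\ge1-C/P$, and so
$$Y_k\prod_{j=2}^{k-1}\Theta_j\cdot\exp\Big(-\frac18\sum_{j=1}^{k-1}X_j^{-2}\Big)\ge1-\frac CP.\tag{3.12}$$

**Step 5: $\Gamma_k\le1/8$ for every early $k$.** This holds for $k\le2$, since $g_j\le1/s$. Assume it for some $k\ge2$ such that $k+1$ is early.

Let a prime denote $d/dz$, and put $\ell_j=-g_j'/g_j$. Since $R'=-R^2$, we have $0<\ell_j\le1/s$ and $-\Gamma_j'\le2\Gamma_j/s$. Differentiating (3.8) and summing gives
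$$G_k=\frac{\ell_0}2+\sum_{j<k}\big[2X_j'+X_j(\ell_j+\ell_{j+1})\big]+X_k'+X_k\ell_k .$$
Differentiating (3.9) gives
$$X_j\big[2X_j'+X_j(\ell_j+\ell_{j+1})\big]=(\tfrac14-\Gamma_j)(\ell_j+\ell_{j+1})-\Gamma_j'\le\frac1{2s}.$$
For the boundary term, let $f=\beta_kv_{k+1}-(X_k-\frac12)v_k/g_k$. By (3.9), $g_k\langle f,Rf\rangle=X_k-\frac12+\Gamma_k\le X_k$. Hence
$$X_k'+(X_k-\tfrac12)\ell_k=-\operatorname{Re}\langle v_k,R^2f\rangle\le\sqrt{X_k}/s .$$
Altogether,
$$sG_k\le1+\sqrt{X_k}+\tfrac12\sum_{j<k}X_j^{-1}.$$

By (3.4), $X_k\le\frac12+\beta_k/s\le CP^{16}$. By (3.12), $\sum_{j<k}X_j^{-2}\le C$, so $\sum_{j<k}X_j^{-1}\le C\sqrt N$. Thus $G_{k+1}\le G_k+1/s\le CP^{-2}$, with $C$ independent of $k$. Consequently
$$\Gamma_{k+1}\le G_{k+1}^2+8PG_{k+1}\le1/8 .$$
So (3.12) holds for all early $k\ge2$.

**Step 6: all residuals are large.** Let $k_1$ be the first index with $\sigma_{k_1}\ge P$. Then $k_1+2P+1$ is early. Applying (3.12) at that index, we find $k_2\in(k_1+P,\,k_1+2P]$ with $\Theta_{k_2}\ge1-C/P$.

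Four positive numbers with mean $1$ and product at least $1-\eta\ge\frac12$ all lie within $C\sqrt\eta$ of $1$. This follows by summing $y-1-\log y$ over them. Hence $Y_{k_2}\le1+CP^{-1/2}$, and (3.12) at $k_2$ gives
$$\Theta_j\ge1-CP^{-1/2}\qquad(2\le j\le k_2).$$
For these $j$, each number in (3.10) therefore equals $(z/4)(1+O(P^{-1/4}))$. It follows that
$$\frac{\rho_{j+1}}{\rho_j}=\frac{a_j\rho_{j+1}}{a_j\rho_j}\le1+CP^{-1/4}\qquad(2\le j<k_2).$$

There are now three cases.

- For $k=1$, we have $\rho_1=\beta_0^2/a_0^2\ge m/2$.
- For $2\le k\le k_1$, we have $\rho_{k+l}\le C\rho_k$ for $0\le l\le P^{1/4}$. Since $\sum_j1/\rho_j=M_\infty$, this gives $\rho_k\ge P^{1/4}/(CM_\infty)$.
- For $k\ge k_1$, (3.2) gives $\rho_k\ge\varepsilon^2P^2/M_\infty$.

Choose $P=\lceil\mathrm e^{C_1/\varepsilon}\rceil$ with a sufficiently large absolute constant $C_1$. By (3.6), all three bounds exceed $\rho_0=1$. Finally, $\|H\|\le4P^{26}+2\le\mathrm e^{C_*/\varepsilon}$. □

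We can now answer the question of Section 1.

**Theorem 3.7.** *There is an absolute constant $c_*>0$ such that, for all $\kappa\ge1$ and $0<\theta<1$,*
$$c_*\log\frac\kappa\theta-4\le\omega_*(\kappa,\theta)\le1+2\log\kappa+4\log\frac1\theta,\tag{3.13}$$
$$\frac2\pi\log\frac1\theta-4\le\bar\omega_*(\kappa,\theta)\le1+4\log\frac1\theta.\tag{3.14}$$
*Every $\omega$ at least as large as the respective upper bound is safe. For each fixed $\kappa$,*
$$\lim_{\theta\to0}\frac{\omega_*(\kappa,\theta)}{\log(1/\theta)}=\lim_{\theta\to0}\frac{\bar\omega_*(\kappa,\theta)}{\log(1/\theta)}=\frac2\pi.\tag{3.15}$$

*Proof.* For the upper bounds, multiply $J$ by $\varepsilon=1/(\omega+3)$. Then $I\preceq H\preceq\frac53\kappa I$ and $\|K\|\le\varepsilon$. In Theorem 3.3 we have $\|H\|^{1/2}+\varepsilon\le\sqrt{\mathrm e\kappa}$ and
$$\sqrt{\mathrm e}\,\varphi=(2+\omega/2)\,\mathrm e^{-(1+\omega)/2}\le\mathrm e^{(1-\omega)/4}.$$
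This proves both upper bounds and the assertion about safety.

For the lower bounds, fix $\omega\ge0$ and let $\varepsilon=1/(\omega+4)$. Given a real symmetric $H\succeq I$, let $A$ and $B$ be the real forms of $(\omega+4)H-\omega I$ and $iI$. Take $x$ with positive real coordinates, so that $D(x)=I$ and $\varepsilon J=H+i\varepsilon I$. Any $r_0$ can be produced by the choice of $b$.

With $H$ from Theorem 3.6, the pair lies in $\mathcal C_\kappa$ whenever $\log\kappa\ge(C_*+1)(\omega+4)$, and Algorithm 2.1 does not stop. Hence
$$\omega_*\ge\frac{\log\kappa}{C_*+1}-4 .$$

With the scalar $H=1$, the pair lies in $\mathcal C_1$, and (3.2) gives $T_k=k\varepsilon$. Thus
$$\frac{M_\infty}{M_0}=\prod_{k\ge1}\Big(1+\frac1{k^2\varepsilon^2}\Big)=\frac{\sinh(\pi/\varepsilon)}{\pi/\varepsilon}<\mathrm e^{\pi(\omega+4)} .$$
By Lemma 2.3(a), $\omega_*\ge\bar\omega_*\ge\frac2\pi\log(1/\theta)-4$. This completes (3.14), and averaging the two lower bounds on $\omega_*$ completes (3.13).

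Finally, by Lemma 3.4, $\omega=(1+2\gamma)\frac2\pi\log(1/\theta)$ is safe for all sufficiently small $\theta$. Letting $\gamma\to0$ gives (3.15). □

**Remark 3.8.** The experiments in [16] found the inexact methods sensitive to the condition number of $A$, but hardly to that of $B$, and the authors asked for a theoretical basis. Theorem 3.7 gives a worst-case mechanism of this kind for CG and symmetric $A$. The upper bounds involve $B$ only through its norm, and the counterexamples have orthogonal $B$. We do not claim that this mechanism caused the timings reported there.

A safe relaxation is compatible with outer convergence.

**Corollary 3.9.** *Let $(A,B)\in\mathcal C_\kappa$. Use Algorithm 2.1 with $\omega=20+3\log\kappa$, or Algorithm 2.2 with $\omega=20$, and take $\theta=1/(4\omega+10)$. Then every inner iteration stops, and*
$$\|F(x^+)\|\le\Big(1-\frac1{2\omega+6}\Big)\|F(x)\| .$$
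*In particular, the outer iterates converge to the solution of (1.1) for every $b$ and every starting point.*

*Proof.* For $\omega\ge20$ we have $4\log(4\omega+10)\le18+(\omega-20)/3$, so both choices are safe by Theorem 3.7. Let $y=x^+-x$, and let $r$ be the accepted residual. Then
$$F(x^+)=-r-\omega y+B\big(|x+y|-|x|-D(x)y\big),\qquad \|y\|\le\frac{1+\theta}{\omega+3}\|F(x)\| .$$
Hence $\|F(x^+)\|\le\theta\|F(x)\|+(\omega+2)\|y\|$, which gives the stated factor. Convergence follows from $\|F(x)\|\ge3\|x-x^*\|$, where $x^*$ is the solution. □

## 4 Numerical Examples

Both examples are evaluated from explicit formulas rather than by computer experiment.

**Example 4.1.** Let $A=4I_2$, let $B$ be the rotation through a right angle, and let $x>0$. This is the case $H=1$ in the proof of Theorem 3.7. By (2.2),
$$\rho_{k+1}/\rho_k=(k+1)^2/\big((\omega+4)^2+k^2\big).$$
Table 1 lists the smallest tolerance that Algorithm 2.1 can meet.

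Table 1: Attainable tolerances for Example 4.1

| $\omega$ | 0 | 1 | 2 |
|---|---|---|---|
| first minimizing $k$ | 8 | 12 | 18 |
| smallest relative residual | $5.2\times10^{-2}$ | $1.5\times10^{-2}$ | $4.1\times10^{-3}$ |

**Example 4.2.** The matrices of [16, Example 4.1] with $\mu=4$ are $A=9I-S$ and $B=S-7I$, where $S$ is the adjacency matrix of the $m\times m$ grid. They lie outside $\mathcal C_\kappa$. Let $m\ge60$ and $0\le\omega\le0.3$, which covers [16, Table 1]. We give an $x$ and a $b$, different from those tested there, for which Algorithm 2.1 meets no tolerance $\theta<1$.

Let $D(x)$ be the checkerboard sign pattern. Let $f_\pm$ be the normalized restrictions of the Perron vector of $S$ to the classes with sign $\pm1$. In the orthonormal basis $f_+,f_-$ of their span, $J$ acts as
$$\begin{pmatrix}2+\omega&-2\lambda\\0&16+\omega\end{pmatrix},\qquad \lambda=4\cos\frac\pi{m+1}\in[3.99,4].$$
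Its symmetric part is positive definite, with norm below $17.4$. Choose $b$ so that $r_0=5f_++2f_-$.

Write $u\times v=u_1v_2-u_2v_1$ and $L_k=r_k\times q_k$, so that $|L_k|=T_k$. By (2.1) and Lemma 2.3,
$$L_{k+1}-L_k=\frac{q_k\times Jq_k}{q_k^\top Jq_k},\qquad L_kL_{k+1}=\delta_k\Psi_k=2\lambda\delta_k\sum_{j=1}^kL_j .$$
Here $2\lambda\delta_k\ge0.45$, and substitution gives $L_1\ge4$. The quadratic form $3\,q\times Jq+2q^\top Jq$ is positive definite, so $L_{k+1}\ge L_k-\frac23$. Thus $L_2\ge\frac{10}3$, $L_3\ge\frac83$ and $L_4\ge2$.

All later $L_k$ are positive, and $L_{k+1}(L_{k+1}+\frac23)\ge0.45\sum_{j\le k}L_j$. Induction gives $L_k\ge(k+7)/6$ for $k\ge5$, because
$$0.45\Big(1+\frac{l(l-1)}{12}\Big)\ge\frac{l(l+4)}{36}\qquad(l\ge12).$$

The right side of (2.2) increases with each $T_j$. With these lower bounds inserted, it exceeds $2.4$ for $1\le k\le5$. Its subsequent ratios are $(k+8)^2/((k+7)^2+36)$. These exceed $0.93$ for $5\le k\le10$ and exceed $1$ thereafter. Hence $\|r_k\|^2>1.5\|r_0\|^2$ for every $k\ge1$.

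## 5 Concluding Remarks

When CG is the inner solver, the relaxation determines whether an IRGN step can be completed at all. On the class $\mathcal C_\kappa$, the worst-case requirement is logarithmic in both the condition number and the tolerance. For fixed $\kappa$, the exact asymptotic coefficient of $\log(1/\theta)$ is $2/\pi$. Averaging the inner iterates gives a requirement that is bounded uniformly in $\kappa$.

We have not determined the best coefficient of $\log\kappa$. The example in Theorem 3.6 has dimension exponential in $1/\varepsilon$, and the corresponding question in a fixed dimension remains open.
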